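# The Price of Disagreement in Position Allocation with Peer Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are assigned to homes, offices or classrooms care about their positions and their neighbors, and they rarely care in the same way. Qiu et al. gave near-optimal allocation methods for spatial networks in which all members of a demographic group share one utility function, and asked whether this uniformity is needed. We determine the cost of dropping it. To every domain of preferences we attach a *disagreement index* $\iota\in[0,1]$, and we let each person have a different utility function from the domain.

For a fixed number of groups, we give randomized algorithms for efficiently fractionally treewidth-fragile networks, which include planar and civilized graphs. When degrees are bounded, a $1-\iota/e-\epsilon$ fraction of the optimal welfare is achievable in polynomial time. With no degree bound, $1-\iota-\epsilon$ is achievable in quasi-polynomial time. Both constants are optimal: for every domain whose disagreements can be written down efficiently, exceeding either is NP-hard on some network class of the corresponding kind. For such domains, approximation schemes exist precisely when $\iota=0$, under standard complexity assumptions. Individual thresholds and individual linear tastes over a fixed number of attributes have index zero. For unrestricted preferences, every fragile class still admits a polynomial-time constant-factor approximation.

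## 1 Introduction

Applicants for housing differ in how they trade floor space against commuting time, and in the mix of neighbors they want. They differ even within a demographic group. A planner must therefore choose the demographic layout of a neighborhood and match individuals to the places in it. The best layout depends on who is available to fill it.

**The Position Allocation Problem.** Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [21] model this task by placing players of $q$ types on the vertices of a graph. A player's utility depends on her vertex and on how many neighbors of each type she has. They show that welfare is essentially inapproximable on general graphs. For fixed $q$, they give an exact algorithm for bounded treewidth, and a polynomial-time approximation scheme (PTAS) for planar and other spatial networks. Both require identical utilities within each type. Their paper ends by asking whether the guarantees survive without this requirement.

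We answer this question one preference domain at a time.

### Main Results

**Measuring disagreement.** Suppose that $k$ people each have a different favorite among $k$ outcomes, and each loses at least a fraction $\delta$ of her utility at anyone else's favorite. The disagreement index $\iota$ of a domain is the supremum of the $\delta$ for which this can happen with arbitrarily large $k$.

**Two thresholds.** Fix $q$ and an efficiently fractionally treewidth-fragile class of networks, called *fragile* for short. If degrees are bounded, we achieve the expected ratio $1-\iota/e-\epsilon$ in polynomial time (Theorem 4.1). If hubs of unbounded degree are allowed, we achieve $1-\iota-\epsilon$ in quasi-polynomial time (Theorem 4.2).

| Individual preferences | $\iota$ | Bounded degree | With hubs |
|---|---|---|---|
| Common ranking, arbitrary intensities | $0$ | $1$ | $1$ |
| Linear in $d$ attributes | $0$ | $1$ | $1$ |
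| Concave in one attribute in $[0,1]$ | $0$ | $1$ | $1$ |
| Linear, with personal discounts up to $t$ | $t$ | $1-t/e$ | $1-t$ |
| Sum of $d\ge2$ monotone attribute utilities | $1/2$ | $1-1/(2e)$ | $1/2$ |
| Single-peaked, or unrestricted | $1$ | $1-1/e$ | $0$ |

*Table 1: Approximation thresholds, in the worst case over fragile classes. Utilities are nonnegative and $d$ is fixed.*

**Computational lower bounds.** Neither threshold can be improved for any domain that meets a mild explicitness condition (Theorem 3.1). The matching lower bounds use networks of constant degree or constant treewidth, where the constant grows as $\epsilon\to0$. A loss proportional to $\iota$ is unavoidable even on disjoint paths with at most three vertices. The property that permits near-optimal allocation is thus $\iota=0$, which is much weaker than uniformity.

**Unrestricted preferences.** The zero in the last row says that no single constant works for all fragile classes. Each fixed class, such as the planar graphs, nevertheless has a polynomial-time constant-factor approximation for arbitrary utilities (Theorem 4.3).

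## 2 Position Allocation with Individual Preferences

### 2.1 The allocation problem

We use the model of [21]. There is a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices, and a set of at most $n$ players divided into $q$ types. Throughout, $q$ is fixed. A **profile** assigns the players to distinct vertices. Player $i$ at vertex $v$ has utility $u_i(v,\mathbf C)\ge0$, where $\mathbf C[j]$ counts her neighbors of type $j$. Utilities are rational and computable in polynomial time. **Welfare maximization** asks for a profile of largest total utility, and $\mathrm{OPT}$ denotes this total.

A **situation** is a triple $s=(v,j,\mathbf C)$ consisting of a vertex, a type and a count vector. Put $u_i(s)=u_i(v,\mathbf C)$ if $i$ has type $j$, and $u_i(s)=0$ otherwise. The table of these values has polynomial size.

### 2.2 Preference domains

A **domain** is a nonempty family $\mathcal F$ of functions from a set $\Omega$ of outcomes to $\mathbb R_{\ge0}$, closed under multiplication by nonnegative constants. An instance is an **$\mathcal F$-instance** if there are functions $f_i\in\mathcal F$ and a map $\varphi$ from situations to $\Omega$ such that
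$$u_i(v,\mathbf C)=f_i\big(\varphi(v,j,\mathbf C)\big)\quad\text{for every player $i$ of type $j$.}$$

The map $\varphi$ describes what a situation offers, such as floor space, commuting time and the share of similar neighbors. It is arbitrary. The function $f_i$ describes the tastes of player $i$. Our algorithms read only the utility table, and are given neither $\varphi$ nor the $f_i$.

**Definition 2.1 (Disagreement index).** *For $0<\delta\le1$, a **$\delta$-split** of size $k$ consists of $f_1,\dots,f_k\in\mathcal F$ and $\omega_1,\dots,\omega_k\in\Omega$ such that $f_a(\omega_a)>0$ for all $a$ and*
$$f_a(\omega_b)\le(1-\delta)f_a(\omega_a)\qquad\text{for all }b\ne a.$$
*The index $\iota(\mathcal F)$ is the supremum of the $\delta$ for which $\mathcal F$ has $\delta$-splits of every size. It is $0$ if there is no such $\delta$.*

A reduction must be able to write down its instances. Call $\mathcal F$ **explicit** if, for each rational $0<\delta<\iota(\mathcal F)$, one can compute in time polynomial in $k$ a rational matrix that equals $(f_a(\omega_b))$ for some $\delta$-split of size $k$. Only the lower bounds need this condition. Section VII computes the indices in Table 1 and shows that those domains are explicit.

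## 3 Intractability under Disagreement

**Theorem 3.1.** *Let $\mathcal F$ be an explicit domain of index $\iota>0$, and let $\epsilon>0$. For $\mathcal F$-instances with two types, it is NP-hard to approximate the maximum welfare within*

*(a) $1-\iota/e+\epsilon$, on disjoint unions of cliques whose size is bounded in terms of $\epsilon$;*

*(b) $1-\iota+\epsilon$, on graphs whose treedepth, and hence treewidth, is bounded in terms of $\epsilon$;*

*(c) $1-c_0\iota$, on disjoint unions of paths with at most three vertices, where $c_0>0$ is an absolute constant.*

**Remark.** The graphs in (a) are $(r,s)$-civilized in the plane for a constant $r/s$. That is, they can be drawn with vertices at least $s$ apart and edges of length at most $r$. The graphs in (c) are induced subgraphs of grids.

The exact algorithm of [21] for bounded treewidth does not extend even to index zero.

**Proposition 3.2.** *For linear tastes over two attributes, exact welfare maximization is NP-hard with two types on disjoint unions of paths with at most three vertices.*

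The proofs are in Section VIII.

## 4 Allocations for Spatial Networks

### 4.1 The networks considered

A class of graphs is **fragile** if for every $\epsilon>0$ there are a constant $t$ and a randomized polynomial-time algorithm with the following property. Given a graph $\mathcal G$ in the class, it outputs a vertex set $X$ such that $\mathcal G-X$ has treewidth at most $t$ and $\Pr[v\in X]\le\epsilon$ for every $v$.

Proper minor-closed classes are fragile. So are hereditary classes of bounded degree with strongly sublinear separators (see [9]). This covers all the concrete families listed in [21]. Among them, civilized graphs in fixed dimension, fixed-precision unit disk graphs and subgrids have bounded degree.

**Remark.** The PTAS in [21] is stated for bounded local treewidth. Read literally, that includes all cubic graphs, where uniform instances encode the APX-hard Max-Cut problem [1]. Its layering argument, which follows Baker [2], needs a bounded number of consecutive layers to have bounded treewidth. That condition implies fragility.

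### 4.2 Networks of bounded degree

**Theorem 4.1.** *Fix $q$, $\epsilon>0$, a domain $\mathcal F$ of index $\iota$, and a fragile class of bounded maximum degree. There is a randomized polynomial-time algorithm whose expected welfare is at least $(1-\iota/e-\epsilon)\mathrm{OPT}$ on every $\mathcal F$-instance over this class.*

**Approach overview.** We cut the network into small pieces, solve a linear program, and let each piece draw its occupants independently. Several pieces may request the same player. Standard contention resolution grants a $1-1/e$ fraction of the requests.

The new step recovers value from the other $1/e$. We arrange that the unserved players and the unfilled positions have the same expected distribution. We then show that, in the absence of large $\delta$-splits, nearly all of them can be matched to each other at a relative loss of at most $\delta$. The total loss is about $\delta/e$.

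### 4.3 Networks with hubs

The occupant of a hub affects many positions at once, and hubs can be nested. By Theorem 3.1(b), this raises the worst-case loss from $\iota/e$ to $\iota$. It raises it no further.

**Theorem 4.2.** *Fix $q$, $\epsilon>0$, a domain $\mathcal F$ of index $\iota$, and a fragile class. There is a randomized algorithm whose expected welfare is at least $(1-\iota-\epsilon)\mathrm{OPT}$ on every $\mathcal F$-instance over this class. Its running time is $n^{O(\log n)}$ times a polynomial in the input size. The time is polynomial if the positive utilities lie within a constant factor of each other.*

In particular, the $0/1$ threshold utilities of [21], with a different threshold for each player, have a randomized PTAS on every proper minor-closed class.

**Theorem 4.3.** *For every fragile class there is a constant $c>0$ such that, for each fixed $q$ and arbitrary utilities, a randomized polynomial-time algorithm achieves expected welfare at least $c\cdot\mathrm{OPT}$.*

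The proofs are in Sections IX–XI. Independent repetition turns these guarantees into high-probability ones, with an arbitrarily small extra loss. Together with Theorem 3.1(c), they give a dichotomy.

**Corollary 4.4.** *Let $\mathcal F$ be explicit and $q\ge2$. Consider a fragile class that contains all disjoint unions of paths with at most three vertices.*

1. *If the class has bounded degree, there is a randomized PTAS if and only if $\iota(\mathcal F)=0$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*
2. *In general, there is a randomized quasi-polynomial-time approximation scheme if and only if $\iota(\mathcal F)=0$, unless $\mathbf{NP}$ has randomized quasi-polynomial-time algorithms.*

## 5 Concluding Remarks

On spatial networks with a fixed number of types, the difficulty of allocation is governed by how much people lose when they receive one another's favorites. A population in which everyone has different linear tastes can be housed almost optimally on a network of bounded degree. Arbitrary personal discounts of up to ten percent bring a worst-case computational loss of $0.1/e$, or about $3.7$ percent.

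Three questions remain. We do not know whether Theorem 4.2 holds in polynomial time for utilities of unbounded range. Our thresholds are worst cases over network classes, and for $\iota>0$ the best ratio on a single class, such as planar graphs, is open. Finally, individual preferences are usually private, so it is natural to ask whether truthful mechanisms can attain the same thresholds.

# Appendix

## VI Related Work

### VI.1 Allocation on networks

The closest work is [21], which follows a planar PTAS for one diversity objective [22]. Shahverdikondori et al. [23] give a PTAS for labeling bounded-degree planar graphs with nonnegative neighborhood rewards. In these algorithms, the objective is a sum of local terms once the labels are fixed. Individual preferences destroy that property, because distant positions compete for the same person. Deligkas et al. [6] allow individual utilities for the number of occupied neighbors, and prove exact welfare maximization hard on general graphs.

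### VI.2 Assignment and submodular maximization

Configuration programs and the ratio $1-1/e$ are standard for assignment problems [12, 13]. Once the network is cut into pieces, the case $\iota=1$ of Theorem 4.1 also follows from submodular maximization under matroid and knapsack constraints [5]. The new content of that theorem is the rematching argument and the dependence on $\iota$.

The formula resembles the optimal ratio $1-c/e$ for submodular functions of curvature $c$ [25], but the parameters differ. With $m$ identical players who value every situation at $1$, the matching value of a set $S$ of situations is $\min(|S|,m)$. This has curvature $1$ when there are more than $m$ situations, while the index is $0$. Husić et al. [16] improve on $1-1/e$ for matroids in terms of rank and girth. Ishihata et al. [17] obtain a logarithmic approximation for submodular objectives under logical constraints on bounded treewidth.

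### VI.3 Borrowed techniques

Combining fragility with fraternal augmentations, as in Lemma IX.3, is an idea of Dvořák and Lahiri [9]. Theorem 4.3 draws on recursive greedy algorithms [4] and the analysis of random greedy algorithms [3]. The nesting in Theorem 3.1(b) is in the spirit of Halperin and Krauthgamer [15].

## VII Examples of Preference Domains

All functions below are nonnegative. The splits we exhibit are computable in polynomial time, and domains of index zero are trivially explicit.

**Common ranking.** Take all nondecreasing functions on $\mathbb R$. In a split of size two, the person with the smaller favorite would weakly prefer the other outcome. So $\iota=0$. This domain contains the uniform instances of [21], with $\varphi$ equal to the utility shared by a type. It contains individual thresholds, with $\varphi$ equal to the number of same-type neighbors.

**Linear tastes.** Take $f(\omega)=\langle\theta,\omega\rangle$ with $\theta,\omega\in\mathbb R^d_{\ge0}$. Scale a $\delta$-split so that $f_a(\omega_a)=1$, and put $p_{al}=\theta_{al}\omega_{al}$. Each $p_a$ is a probability vector. For $a\neq b$, the arithmetic–geometric mean inequality gives
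$$2-2\delta\ge f_a(\omega_b)+f_b(\omega_a)\ge2\sum_l\sqrt{p_{al}p_{bl}}\ge2-\|p_a-p_b\|_1 .$$
The simplex contains only boundedly many points at mutual distance at least $2\delta$. So $\iota=0$.

**Concave tastes.** Take all concave functions on $[0,1]$. For example, each person may have her own ideal share of similar neighbors. A $\delta$-split of size $k$ has outcomes $x<y$ with $y-x\le1/(k-1)$. If $x\le1/2$, the function belonging to $x$ satisfies
$$f(y)\ge\frac{1-y}{1-x}f(x)\ge\big(1-2(y-x)\big)f(x).$$
Otherwise the symmetric bound holds for the function belonging to $y$. Thus $\delta\le2/(k-1)$, and $\iota=0$.

**Personal discounts.** An outcome is a pair $(\omega,m)\in\mathbb R^d_{\ge0}\times\mathbb N$, where $m$ is a name. Take $f(\omega,m)=\xi(\omega,m)\langle\theta,\omega\rangle$, where $\xi$ is any function with values in $[1-t,1]$. For $\delta>t$, a $\delta$-split gives a split of the linear domain with margin $1-(1-\delta)/(1-t)>0$, so its size is bounded. For $\delta\le t$, use one attribute vector with $k$ names, and let each person discount all names but her own by $\delta$. So $\iota=t$.

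**Additive monotone tastes.** Take $f(\omega)=\sum_{l\le d}g_l(\omega_l)$ on $\mathbb R^d$, with each $g_l$ nonnegative and nondecreasing. By Ramsey's theorem, a large $\delta$-split has three outcomes $\omega,\omega',\omega''$ along which every coordinate is monotone. The function belonging to $\omega'$ satisfies
$$f(\omega')\le f(\omega)+f(\omega'')\le2(1-\delta)f(\omega'),$$
so $\delta\le1/2$. Conversely, $\omega_a=(a,-a)$ and $f_a(x,y)=\mathbf 1[x\ge a]+\mathbf 1[y\ge-a]$ give $\frac12$-splits of every size. So $\iota=1/2$ for $d\ge2$.

**Single-peaked tastes.** Take $\omega_a=a/k$ and $f_a(x)=1/(1+Lk|x-\omega_a|)$. The off-diagonal values are at most $1/(1+L)$, and $L$ is arbitrary. So $\iota=1$, and the same holds for unrestricted tastes.

## VIII Additional Information for Results in Section 3

An **elimination forest** of a graph is a rooted forest on its vertices in which adjacent vertices are *comparable*, meaning that one is an ancestor of the other. Its depth is the largest number of vertices on a path from a root. The treedepth of the graph is the least such depth.

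### VIII.1 From covering to allocation

A **cover instance** consists of a graph $H$, a set $U$ of elements, and a partial map $\lambda:V(H)\times\mathbb Z\to U$. A set $P\subseteq V(H)$ *covers* $x\in U$ if $\lambda(v,|N(v)\cap P|)=x$ for some $v\notin P$. The *value* of the instance is the largest fraction of $U$ covered by one set $P$.

**Lemma VIII.1.** *Suppose it is NP-hard to distinguish value $1$ from value at most $s$, on a graph class closed under adding isolated vertices. Let $\mathcal F$ be explicit and let $0<\delta<\iota(\mathcal F)$ be rational. Then any approximation ratio above $1-\delta(1-s)$ is NP-hard for $\mathcal F$-instances with two types on this class.*

*Proof.* Compute a $\delta$-split indexed by $U\cup\{0\}$, scaled so that $f_x(\omega_x)=1$. Create $|V(H)|$ players of type 1 with zero utility. For each $x\in U$, create a player of type 2 with function $f_x$. Add $|V(H)|+|U|$ isolated vertices to $H$. Let $\varphi(v,2,\mathbf C)=\omega_{\lambda(v,\mathbf C[1])}$ when this is defined, and map every other situation to $\omega_0$.

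If $P$ covers $U$, put type-1 players on $P$, and put each player $x$ on a vertex that covers $x$. These vertices are distinct. Put the remaining players on the added vertices. The welfare is $|U|$.

Conversely, given a profile, let $P$ be the set of vertices of $H$ that hold type-1 players. Player $x$ has utility at most $1$, and at most $1-\delta$ unless $P$ covers $x$. If the value is at most $s$, the welfare is therefore at most $(1-\delta(1-s))|U|$. ■

We use Feige's theorem [11] in the form recorded in [7, Section 4.2].

**Fact VIII.2.** *For each $\epsilon>0$ there is a constant $M$ for which the following problem is NP-hard. The input is a set $U$ and $k$ groups of at most $M$ subsets of $U$. Every subset has size $|U|/k\le M$, and every element lies in at most $M$ subsets. One must distinguish two cases.*

- *YES: some choice of one subset from each group covers $U$.*
- *NO: any $k$ subsets cover at most a $1-1/e+\epsilon$ fraction of $U$.*

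Write $S_{g,o}$ for the $o$-th subset of group $g$, where $1\le o\le M$.

### VIII.2 Detailed proof of Theorem 3.1

**Part (a).** For each group $g$, form a clique. It has $M$ vertices called *switches*, and a vertex $v_{g,o,x}$ for each $o$ and each $x\in S_{g,o}$. Set $\lambda(v_{g,o,x},o)=x$.

All vertices of a clique that lie outside $P$ have the same number of neighbors in $P$. Hence the elements they cover lie in one subset of the group. Putting exactly $o$ switches in $P$ covers $S_{g,o}$. The value is thus $1$ in the YES case and at most $1-1/e+\epsilon$ in the NO case. Apply Lemma VIII.1 with $\delta$ close to $\iota$, and rescale $\epsilon$.

**Part (b).** Use Fact VIII.2 with the NO fraction at most $2/3$. Define $s_0=1$ and
$$s_{d+1}=\tfrac23\big(1-(1-s_d)^{3/2}\big).$$
This map is continuous and lies strictly below the identity on $(0,1]$, so $s_d\to0$.

We build cover instances $H_d$ with element sets $U_d$. Each is bipartite between *switches* and *seats*. A seat $v$ has one integer *target* and one element. The map $\lambda$ sends $(v,\text{target})$ to that element and is undefined elsewhere. For an integer $z$ and a set $P$ of switches, call $v$ *$z$-open* if $z+|N(v)\cap P|$ equals its target. We maintain the following properties, with constants $A_d$.

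1. All targets and seat degrees lie in $[0,A_d]$. There is a rooted forest on the switches, of depth at most $A_d$, in which the neighbors of each seat are pairwise comparable.
2. In the YES case, some $P$ gives every element a $0$-open seat.
3. In the NO case, for every $P$ and $z$, at most an $s_d$ fraction of the elements have a $z$-open seat.

Let $H_0$ have one element, one seat with target $0$, and no switches. Set $A_0=0$.

*Construction of $H_{d+1}$.* Put $b=2A_d+1$ and $U_{d+1}=U\times U_d^M$. Give each group $g$ its own copy of the switches of $H_d$, together with $Mb$ new switches. For each $x\in U$, fix an injection $\pi_x$ from the groups that have a subset containing $x$ into $\{1,\dots,M\}$.

Consider an element $(x,y_1,\dots,y_M)$, a subset $S_{g,o}\ni x$, and a seat $v$ of $H_d$ whose element is $y_{\pi_x(g)}$. For each such triple, create a seat for $(x,y_1,\dots,y_M)$ with target $ob+\mathrm{target}(v)$. Join it to all new switches of $g$ and to the neighbors of $v$ in $g$'s copy.

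*Properties 1 and 2.* Take $A_{d+1}=Mb+A_d$. Arrange the new switches of $g$ in a path, and hang the forest of $g$'s copy below it. This gives property 1. If the subsets $S_{g,o_g}$ cover $U$, put $o_gb$ new switches of $g$ in $P$, and use the inductive solution in every copy. This gives property 2.

*Property 3.* Fix $P$ and $z$. Let $h_g$ be $z$ plus the number of new switches of $g$ in $P$. If a seat created from $S_{g,o}$ is $z$-open, then $|h_g-ob|\le A_d$. At most one index $o=o_g$ satisfies this inequality. If none does, choose $o_g$ arbitrarily. For such an open seat, the underlying seat $v$ is $(h_g-o_gb)$-open under $g$'s copy of the switches. By induction, the elements of these seats $v$ lie in a set $Y_g\subseteq U_d$ of density at most $s_d$.

Thus $(x,y_1,\dots,y_M)$ has an open seat only if some $g$ has $x\in S_{g,o_g}$ and $y_{\pi_x(g)}\in Y_g$. Let $t_x$ count the groups with $x\in S_{g,o_g}$. Since $\pi_x$ is injective, the fraction of tuples $y$ that qualify is at most $\psi(t_x)$, where $\psi(t)=1-(1-s_d)^t$ and $\psi(0)=0$.

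The numbers $t_x$ have average $1$, and are positive on a fraction $\gamma\le2/3$ of $U$. By concavity, the average of $\psi(t_x)$ is at most
$$\gamma\,\psi(1/\gamma)\le\tfrac23\,\psi(3/2)=s_{d+1}.$$

For fixed $d$, the construction takes polynomial time. Hanging each seat below its deepest neighbor shows that $H_d$ has treedepth at most $A_d+1$. Putting seats in $P$ cannot help to cover any element, so the value in the NO case is at most $s_d$. Apply Lemma VIII.1 with $d$ large and $\delta$ close to $\iota$.

**Part (c).** For 3CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses [11]. Replace each variable by five copies, one per occurrence, tied by a cycle of five implications. Each literal now occurs at most twice.

An inconsistent cycle violates an implication, and can be repaired by changing at most two copies. The minimum number of violated clauses therefore falls by at most half. The number of clauses grows by a factor of four, so a constant gap remains.

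Let $U$ be the set of clauses. For each variable take a path on three vertices, with ends $v_1,v_2$. Let $\lambda(v_l,1)$ be the $l$-th clause containing the variable positively, and $\lambda(v_l,0)$ the $l$-th clause containing it negatively, when these exist. Read the variable as true when the middle vertex is in $P$. The value is then the largest satisfiable fraction of clauses. Apply Lemma VIII.1 with $\delta\ge\iota/2$. ■

### VIII.3 Proof of Proposition 3.2

Take the cover instance of part (c), with $U=\{1,\dots,m\}$. Repeat the construction of Lemma VIII.1 with $\omega_b=(b,m^2-b^2)$ for $0\le b\le m$, and with $\theta_a=(2a,1)$. Then
$$\langle\theta_a,\omega_b\rangle=m^2+a^2-(a-b)^2.$$
The welfare reaches $\sum_a(m^2+a^2)$ exactly when every player $a$ receives $\omega_a$. This is possible if and only if the formula is satisfiable. ■

## IX Tools for the Results in Section 4

### IX.1 Colorings and pairs

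Throughout, $\epsilon$ is a small positive rational. We prove each ratio with an $O(\epsilon)$ loss, which suffices. Represent vacancies by dummy players of a new type, who have zero utility and are ignored by everyone else. Include this type in $q$. There are now exactly $n$ players.

A **coloring** assigns a type to each vertex, and so determines a situation $s_v$ at each vertex $v$. It is **feasible** if each type is used as often as it occurs among the players.

Given a feasible coloring, give the edge between player $i$ and vertex $v$ the weight $u_i(s_v)$. Any matching yields a profile of at least its weight: discard the edges of weight zero, and fill the free vertices with free players of the right types. Our algorithms finish by computing a maximum-weight matching. Since the bipartite matching polytope is integral, the analysis need only exhibit a fractional matching.

A **pair** $a=(i_a,s_a)$ consists of a player and a situation. Its utility is $u(a)=u_{i_a}(s_a)$. Set $\delta=\min(1,\iota+\epsilon)$, and write
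$$a\to b\quad\text{if}\quad u_{i_a}(s_b)\ge(1-\delta)\,u(a).$$
Note that $a\to a$.

**Observation IX.1.** *There is a constant $\kappa\ge2$, depending only on $\mathcal F$, $q$ and $\epsilon$, such that in every $\mathcal F$-instance any $\kappa$ pairs include distinct $a,b$ with $a\to b$.*

*Proof.* This is immediate if $\delta=1$ or if one of the pairs has zero utility. Otherwise $\mathcal F$ has no $\delta$-split of some size $k\ge2$. Among $\kappa=qk$ pairs of positive utility, $k$ have the same type. Their functions and outcomes do not form a $\delta$-split, which gives $a$ and $b$. ■

### IX.2 Spreading a matching

The next lemma replaces the matching of each pair to itself by one that relies only slightly on any single pair. The mass it loses does not depend on the total mass.

**Lemma IX.2.** *Let $Z$ be a finite set of pairs with masses $\mu_a>0$, and let $\eta>0$. There is a function $K:Z\times Z\to[0,\eta]$, positive only where $a\to b$, such that*
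$$r_a:=\sum_bK(a,b)\mu_b\le1,\qquad\sum_a\mu_aK(a,b)\le1,\qquad\sum_a\mu_a(1-r_a)\le\kappa/\eta .$$

*Proof.* By the Motzkin–Straus theorem [19], in a vertex-weighted graph of total mass $m$ and independence number at most $\kappa$, the ordered pairs of equal or adjacent vertices have product mass at least $m^2/\kappa$. With Observation IX.1, this shows that every $Z'\subseteq Z$ satisfies
$$\sum_{a,b\in Z':\,a\to b}\mu_a\mu_b\ge\frac{\mu(Z')^2}{2\kappa}.\tag{1}$$

Form a flow network with a left and a right copy of $Z$. Join the source to left $a$ with capacity $\mu_a$, and right $b$ to the sink with capacity $\mu_b$. When $a\to b$, join left $a$ to right $b$ with capacity $\eta\mu_a\mu_b$.

Consider a cut whose source side contains the left set $A$ and the right set $A'$. Put $m=\mu(A\setminus A')$. The source and sink edges contribute $\mu(Z\setminus A)+\mu(A')\ge\mu(Z)-m$. By (1) applied to $A\setminus A'$, the middle edges contribute at least $\eta m^2/(2\kappa)$. Minimizing over $m$, the capacity is at least $\mu(Z)-\kappa/(2\eta)$.

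Take a maximum flow, and let $K(a,b)$ be the flow from left $a$ to right $b$ divided by $\mu_a\mu_b$. ■

### IX.3 A shallow tree that preserves neighborhoods

Deleting a hub would alter the situations of all its neighbors. We therefore need a decomposition that keeps every vertex.

**Lemma IX.3.** *For a fragile class and $\epsilon>0$, there is a constant $D$ such that, for each graph in the class, one can sample the following in polynomial time: a rooted tree $T$ on $\mathcal V$ of depth at most $D$, and a set $W\subseteq\mathcal V$. Every vertex of $W$ is comparable in $T$ with all its neighbors in $\mathcal G$, and $\Pr[v\in W]\ge1-\epsilon$ for every $v$.*

*Proof.* We use two known facts.

- In the definition of fragility, one may require an elimination forest of $\mathcal G-X$ of bounded depth [8, 10]. The construction is an iterated breadth-first layering and takes polynomial time.
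- Fragile classes have bounded expansion [8]. By [20] (see [9, Lemma 5]), one can therefore orient $\mathcal G$ in polynomial time with out-degrees at most a constant $d$. One can also orient, with out-degrees at most $d$, the graph $\mathcal G^*$ that joins vertices having a common in-neighbor.

For each edge of $\mathcal G^*$, fix one common in-neighbor of its ends as its *witness*. Sample $X$ with $\Pr[v\in X]\le\epsilon/(2d+1)$, together with an elimination forest $T_0$ of $\mathcal G-X$ of constant depth $D_0$. Put $v$ in $W$ if $X$ avoids $v$, its out-neighbors in $\mathcal G$, and the witnesses of its outgoing edges in $\mathcal G^*$. Then $\Pr[v\in W]\ge1-\epsilon$.

For $v\notin X$, let $\mathrm{top}(v)$ be the vertex of least depth in $T_0$ among $v$ and its in-neighbors outside $X$. This is $v$ or an ancestor of $v$. Replace each node $y$ of $T_0$ by a path on the at most $d+1$ vertices whose top is $y$, suppressing the node if there are none. The new forest has depth at most $(d+1)D_0$.

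Let $y\notin X$. Both $y$ and its out-neighbors outside $X$ have their tops on the path from $y$ to its root in $T_0$. They are therefore pairwise comparable in the new forest. In particular, the ends of each edge of $\mathcal G-X$ are comparable.

Now let $x\in X$. Its neighbors in $W$ are all out-neighbors of $x$. Any two of them are adjacent in $\mathcal G^*$, with a witness outside $X$, so they are comparable. Attach $x$ as a leaf below the deepest of them, or make it a root if there are none. Finally, make one root the parent of all the other roots. ■

Let $\mathrm{OPT}_W$ be the largest total utility that a profile gives to the occupants of $W$. Then $\mathbb E\,\mathrm{OPT}_W\ge(1-\epsilon)\mathrm{OPT}$. From now on we fix $T$ and $W$, and approximate $\mathrm{OPT}_W$.

## X Additional Information for Networks of Bounded Degree

### X.1 The rounding lemma

Consider disjoint vertex sets, indexed by $p$. For each $p$, let $R_p$ be a random set of at most $B$ pairs, with distinct players and with distinct vertices from the $p$-th set. Assume that the $R_p$ are independent, and put $R=\bigcup_pR_p$.

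Let $x_a=\Pr[a\in R]$, and let $Z$ be the set of pairs with $x_a>0$. Assume that
$$x(i):=\sum_{a:\,i_a=i}x_a\le1\qquad\text{for every player }i.$$
Take weights $0\le w_a\le\min(\tau,u(a))$, and put $\Lambda=\sum_ax_aw_a$. Let $\mathrm{val}(R)$ be the maximum weight of a matching between the players occurring in $Z$ and the situations occurring in $R$.

**Lemma X.1.** *For $0<\sigma\le1$ and every event $E$,*
$$\mathbb E\big[\mathrm{val}(R)\,\mathbf 1_{\text{not }E}\big]\ge\Big(1-\frac\delta e-66\sigma\Big)\Lambda-\frac{\tau\kappa B}{\sigma^2}-2\sqrt{\Pr[E]}\,(\Lambda+B\tau).$$

*Proof.* Put $\eta=\sigma^2/B$ and $\mu_a=x_a/e$.

**Step 1: Granting requests.** Regard a pair $a\in R$ as a request for player $i_a$. We use fair contention resolution [12]. If requests arrive independently with probabilities $y_p$, there is a randomized rule that grants at most one of them, and grants each with conditional probability
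$$\frac{1-\prod_p(1-y_p)}{\sum_py_p}.$$
This is at least $1-1/e$ when $\sum_py_p\le1$. Let each player apply the rule with her own coins. She then cancels the grant with a suitable probability, so that each pair is granted with conditional probability exactly $1-1/e$.

Let $Y_b$ indicate that $b$ lies in $R$ and is not granted. Then $\mathbb EY_b=\mu_b$.

Player $i$ grants nothing with probability $g_i=1-(1-1/e)x(i)\ge1/e$. Independently of everything else, she draws at most one *backup* $\beta_i$ among her pairs, choosing $a$ with probability $\mu_a/g_i\le x_a$. We count this draw among her coins. Let $X_a$ indicate that $i_a$ grants nothing and has backup $a$. Then $\mathbb EX_a=\mu_a$ as well.

**Step 2: Concentration.** Let $J$ be either $\sum_ac_aX_a$ or $\sum_ac_aY_a$, where $0\le c_a\le\eta$ and $\sum_ac_a\mu_a\le1$. We claim that
$$\mathbb E\,|J-\mathbb EJ|\le6\sigma.\tag{2}$$

Write $J=\sum_iJ_i$, grouping the terms by player. The Efron–Stein inequality [24] bounds $\operatorname{Var}J$ by half the sum of the expected squared changes caused by resampling one independent input. The inputs here are the sets $R_p$ and the coins of each player.

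Resampling the coins of $i$ changes only $J_i$. The absolute change is at most $\eta$, and its expectation is at most $2\,\mathbb EJ_i$. These inputs contribute at most $2\eta$ to the sum.

Replacing $R_p$ by an independent copy $R'_p$ changes $J_i$ only if one of the two sets requests $i$, and then by at most $2\eta$. So the change $\Delta_p$ in $J$ satisfies $|\Delta_p|\le4B\eta$.

Let $M_{ip}$ be the sum of $c$ over the backup of $i$ and over the requests for $i$ from sets other than $R_p$. Since the old and new values of $J_i$ are nonnegative,
$$|\Delta_p|\le\sum_{a\in R_p}c_a+\sum_{a\in R'_p}c_a+\sum_i\mathbf 1[R_p\text{ or }R'_p\text{ requests }i]\,M_{ip}.$$
The variable $M_{ip}$ is independent of $(R_p,R'_p)$ and has mean at most $2\sum_{a:\,i_a=i}c_ax_a$. For each $i$, the means of the indicators sum over $p$ to at most $2$. Also $\sum_ac_ax_a\le e$. Hence $\sum_p\mathbb E|\Delta_p|\le2e+4e=6e$, and
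$$\operatorname{Var}J\le\tfrac12\,(4B\eta\cdot6e+2\eta)\le36\sigma^2 .$$
This proves (2).

**Step 3: Rematching.** Take $K$ from Lemma IX.2 for these $\mu$ and $\eta$. Define
$$\mathrm{row}_a=\sum_bK(a,b)Y_b,\qquad\mathrm{col}_b=\sum_aK(a,b)X_a .$$
Both have mean at most $1$ and satisfy (2), and $\mathbb E\,\mathrm{row}_a=r_a$. Put
$$\xi_{ab}=(\mathrm{row}_a-1)^++(\mathrm{col}_b-1)^+,\qquad z_{ab}=K(a,b)\,X_aY_b\,(1-\xi_{ab})^+ .$$
We have $t\,(1-(t-1)^+)^+\le1$ for all $t\ge0$, so every row and column of $z$ sums to at most $1$. Thus $z$ is a fractional matching between unserved players and the situations of ungranted pairs. Each edge $(a,b)$ that it uses is worth at least $(1-\delta)w_a$.

The event $\beta_{i_a}=a$ is independent of $Y$, has probability at most $x_a$, and is implied by $X_a=1$. By (2),
$$\mathbb E[X_a\,\mathrm{row}_a]\ge\mu_ar_a-x_a\,\mathbb E|\mathrm{row}_a-r_a|\ge\mu_ar_a-6\sigma x_a.\tag{3}$$

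Next, $X_aY_b=1$ requires both $\beta_{i_a}=a$ and $b\in R$. This has probability at most $x_ax_b$. Conditioning on it alters the distributions of only two inputs: the coins of one player, and one set $R_p$. By the bounds in Step 2, replacing these two inputs changes each of $\mathrm{row}_a$ and $\mathrm{col}_b$ by at most $\eta+4B\eta\le5\sigma$. The conditional mean of $\xi_{ab}$ is therefore at most $2(6\sigma+5\sigma)=22\sigma$. Since $\sum_bK(a,b)x_b\le e$,
$$\sum_bK(a,b)\,\mathbb E[X_aY_b\,\xi_{ab}]\le22e\,\sigma x_a\le60\sigma x_a.\tag{4}$$

By (3) and (4), $\mathbb E\sum_bz_{ab}\ge\mu_ar_a-66\sigma x_a$. Using $w_a\le\tau$ and Lemma IX.2,
$$\mathbb E\sum_{a,b}w_az_{ab}\ge\frac\Lambda e-\frac{\tau\kappa}\eta-66\sigma\Lambda.\tag{5}$$

**Step 4: The total.** The granted pairs and $z$ together form a fractional matching. Hence $\mathrm{val}(R)$ is at least
$$\Gamma=\sum_{a\text{ granted}}w_a+(1-\delta)\sum_{a,b}w_az_{ab}.$$
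The first sum has mean $(1-1/e)\Lambda$. By (5),
$$\mathbb E\Gamma\ge(1-\delta/e-66\sigma)\Lambda-\tau\kappa/\eta.$$

Finally, $\Gamma\le\sum_{a\in R}w_a+\sum_iw_{\beta_i}$, where an absent backup has weight zero. Each of these two sums has independent terms in $[0,B\tau]$, one per set or per player, and has mean at most $\Lambda$. So each has $L^2$ norm at most $\Lambda+B\tau$. The Cauchy–Schwarz inequality gives $\mathbb E[\Gamma\mathbf 1_E]\le2\sqrt{\Pr[E]}\,(\Lambda+B\tau)$, and the lemma follows. ■

### X.2 Detailed proof of Theorem 4.1

**Pieces.** Keep only the edges of $\mathcal G$ that have an end in $W$, and call the resulting components *pieces*. The tree $T$ is an elimination forest of this subgraph, so the subgraph has no path on $2^D$ vertices. Degrees are bounded, so every piece has at most a constant number $B$ of vertices.

A *placement* of a piece assigns distinct players to all its vertices. It determines a pair at each vertex of $W$ in the piece. A piece has at most $n^B$ placements. Set
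$$\sigma=\epsilon/66,\qquad k_0=\lceil\kappa B/(\sigma^2\epsilon)\rceil,\qquad L=\lceil qB/\epsilon^4\rceil .$$

**The algorithm.** Enumerate all ways of fixing placements of at most $k_0+qL$ pieces, using distinct players, such that the number $n'_j$ of remaining players of each type $j$ is either zero or at least $L$. For each choice, perform the following steps. Return the best profile found.

1. Let $\Phi$ be the total utility of the fixed pairs. Put $\tau=\Phi/k_0$ and $w_a=\min(\tau,u(a))$.
2. By linear programming, choose for each remaining piece a distribution over its placements of remaining players. Require that each remaining player is used exactly once in expectation. Maximize the expected total weight $\Lambda_0$ of the pairs.
3. Independently for each remaining piece, leave it blank with probability $\epsilon$. Otherwise draw a placement, and color the piece by the types of the drawn players.
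4. If step 3 uses some type $j$ more than $n'_j$ times, complete the fixed placements arbitrarily. Otherwise color the blank pieces so that the whole coloring is feasible, and assign the players by a maximum-weight matching.

This takes polynomial time.

**A good choice exists.** Take a profile attaining $\mathrm{OPT}_W$. Fix the pieces containing the $k_0$ vertices of $W$ with the highest utilities, or all of $W$ if it is smaller. While some type has between $1$ and $L-1$ remaining players, also fix the pieces that hold them. This happens at most once per type, so the resulting choice is enumerated.

Every remaining pair of the profile has utility at most $\tau$. The profile is thus a solution of the linear program in which no weight is truncated. Hence $\Psi:=\Phi+\Lambda_0\ge\mathrm{OPT}_W$.

**Analysis.** The number of vertices that receive type $j$ in step 3 is a sum of independent variables in $[0,B]$. It has mean $(1-\epsilon)n'_j$ and variance at most $Bn'_j$. By Chebyshev's inequality, the event $E$ that some type is overused has probability at most $qB/(\epsilon^2L)\le\epsilon^2$.

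Apply Lemma X.1 to the pairs drawn in step 3, with $\Lambda=(1-\epsilon)\Lambda_0$. The choice of $k_0$ gives $\tau\kappa B/\sigma^2\le\epsilon\Psi$ and $B\tau\le\Psi$. The expected welfare is therefore at least
$$\Phi+(1-\delta/e-\epsilon)(1-\epsilon)\Lambda_0-5\epsilon\Psi\ \ge\ (1-\delta/e-7\epsilon)\,\mathrm{OPT}_W .$$
Since $\delta\le\iota+\epsilon$, the theorem follows. ■

## XI Additional Information for Networks with Hubs

### XI.1 Summaries

Let $Q$ be the vertex set of a rooted subtree of $T$, or a union of such subtrees whose roots are siblings. The vertices *above* $Q$ are the proper ancestors of those roots. There are at most $D$ of them.

The **summary** of a coloring of $Q$ records how many vertices of each type lie in $Q$, and in $Q\cap N(v)$ for each $v$ above $Q$. It plays the role of the signatures in [21]. There are $n^{O(1)}$ summaries, and the summaries of sibling subtrees add.

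By Lemma IX.3, the situation of a vertex in $W\cap Q$ is determined by the colors in and above $Q$. The situation of any other vertex of $W$ depends on the coloring of $Q$ only through its summary.

### XI.2 Detailed proof of Theorem 4.2

We guess enough of an optimal profile to divide the rest into independent blocks, each small at every scale of utility. To *guess* means to try all possibilities, discard the inconsistent ones, and keep the best resulting profile.

**Levels.** Fix a profile attaining $\mathrm{OPT}_W$, which we may assume is positive. Guess the largest utility $u^*$ that it gives to an occupant of $W$. Let $\rho$ be the ratio of the largest to the smallest positive entry of the utility table. Put $w_\ell=(1-\epsilon)^\ell u^*$ for $\ell\ge0$.

Consider the vertices of $W$ whose occupants have utility at least $u^*/\min(\rho,n/\epsilon)$. Give such a vertex *level* $\ell$ if $w_\ell$ is the largest of these numbers not exceeding its occupant's utility. There are $h=O(1+\log\min(\rho,n))$ levels.

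Guess the number $m_\ell$ of vertices of each level, and ignore empty levels. The vertices of $W$ without a level contribute at most $\epsilon u^*$ in total. Therefore
$$\Psi:=\sum_\ell m_\ell w_\ell\ge(1-\epsilon)^2\,\mathrm{OPT}_W .$$

**Blocks.** Put $\gamma=\epsilon^3/(2\kappa)$. Call a vertex *heavy* if, for some $\ell$, its subtree contains more than $\gamma m_\ell$ vertices of level $\ell$. The root is heavy, and so is every ancestor of a heavy vertex. There are at most $h/\gamma$ heavy vertices at each depth, and so $O(h)$ in all.

List the non-heavy children of each heavy vertex in a fixed order, and cut the list into intervals. End an interval as soon as its subtrees together contain more than $\gamma m_\ell$ vertices of some level $\ell$. Call the union of the subtrees in an interval a *block*. A block has at most $2\gamma m_\ell$ vertices of each level $\ell$. Apart from one final block per heavy vertex, there are at most $h/\gamma$ blocks.

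Guess the heavy vertices, their occupants, the intervals, and the summary of each block. There are $n^{O(h)}$ guesses in all. They determine the total utility $\Phi$ at the heavy vertices of $W$. Moreover, any colorings of the blocks with the guessed summaries combine into a feasible coloring.

**The linear program.** A *configuration* of a block is a coloring with the guessed summary, together with labels on some of the block's vertices in $W$. A label on $v$ consists of a level $\ell$ and a player $i$ who is not on a heavy vertex, such that $u_i(s_v)\ge w_\ell$. The label has weight $w_\ell$. At most $2\gamma m_\ell$ labels may have level $\ell$. Players may repeat.

Choose a distribution over configurations for each block, so that each player appears in at most one label in expectation. Maximize the expected total weight $\Lambda$. For the correct guess, the fixed profile shows that $\Phi+\Lambda\ge\Psi$.

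To separate the dual program, one must find a configuration that maximizes its weight minus given prices of the players it uses, counted with multiplicity. Dynamic programming on $T$ does this in time $n^{O(h)}$. For each vertex and each coloring of its path to the root, merge its children one at a time. Keep the best value for every summary and every vector of level counts. Once the children of a vertex of $W$ are merged, its situation is known and its possible labels can be tried. The subtrees of the block are merged in the same way.

By the equivalence of separation and optimization [14], the linear program can be solved in time $n^{O(h)}$ times a polynomial in the input size.

**Rounding.** Draw a configuration independently for each block. Assign the players by a maximum-weight matching for the resulting coloring.

For the analysis, fix a level $\ell$. Let $Y_b$ indicate that the pair $b$ is drawn with level $\ell$, and let $\mu_b=\mathbb EY_b$. Apply Lemma IX.2 to the pairs of positive mass, with $\eta=\kappa/(\epsilon m_\ell)$. Then $\sum_a\mu_a(1-r_a)\le\epsilon m_\ell$.

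The sum $\mathrm{row}_a=\sum_bK(a,b)Y_b$ has mean $r_a\le1$. It has one independent nonnegative term per block, each at most $2\gamma m_\ell\eta=\epsilon^2$. Its variance is therefore at most $\epsilon^2$, and
$$\mathbb E\min(1,\mathrm{row}_a)\ge r_a-\epsilon .$$

Match player $i_a$ to the vertex of $b$ with fractional amount
$$\frac{\mu_aK(a,b)Y_b}{\max(1,\mathrm{row}_a)},$$
and sum these amounts over all $a$, $b$ and $\ell$. A vertex carries at most one label $b$, so its load is at most $\sum_a\mu_aK(a,b)\le1$. A player's load is at most her expected number of labels, which is at most $1$. Each edge used at level $\ell$ is worth at least $(1-\delta)w_\ell$.

The expected amount matched at level $\ell$ is at least $(1-\epsilon)\sum_a\mu_a-\epsilon m_\ell$. Summing over levels, the expected welfare is at least
$$\Phi+(1-\delta)\big((1-\epsilon)\Lambda-\epsilon\Psi\big)\ge(1-\delta)(1-2\epsilon)\Psi .$$
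This gives the claimed ratio. The running times follow because $h=O(\log n)$ always, and $h=O(1)$ when $\rho$ is bounded. ■

### XI.3 Detailed proof of Theorem 4.3

Apply Lemma IX.3 with $\epsilon=1/2$. For a set $S$ of situations, let $\mathrm{val}(S)$ be the maximum weight of a matching between the players and $S$. This function is monotone and submodular [18].

We give a recursive procedure. Its input is a vertex $v$, the colors of the proper ancestors of $v$, a summary for the subtree $T_v$, and a set $S$ of situations. The *gain* of a coloring of $T_v$ is the increase in $\mathrm{val}$ when the situations of $W\cap T_v$ are added to $S$.

The procedure returns a coloring with the given summary whenever one exists. We show that its expected gain is at least $4^{-d}$ times the best gain of such a coloring, where $d$ is the height of $T_v$. Leaves, of height $0$, are solved exactly.

**The procedure.** Try every color of $v$ and every summary of $T_v-v$ that are consistent with the input. If $v\in W$, these determine its situation, which we add to $S$. Let $g$ denote the gain in $\mathrm{val}$ over the resulting set.

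Process the $k$ children of $v$ in a uniformly random order. After each step, keep one coloring of the processed subtrees for each attainable summary. To process the next child, extend each kept coloring by one recursive call for each summary of that child. In this call, include the kept coloring's situations in $S$. For each resulting summary, keep the extension with the largest $g$. At the end, take the coloring with the required summary. Return the best result over all trials.

Each call makes $n^{O(1)}$ recursive calls, and the recursion has depth at most $D$. The time is therefore polynomial.

**Analysis.** Consider the trial that agrees with a best coloring. Let $O$ be the set of situations that this coloring creates in $W\cap(T_v-v)$. Let $O_{>t}$ be the part of $O$ in the subtrees still unprocessed after $t$ steps. A uniformly random subset of the children remains, so submodularity gives
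$$\mathbb E\,g(O_{>t})\ge\frac{k-t}{k}\,g(O).$$

Let $Z_t$ be the set of situations of the coloring kept after $t$ steps for the summary that the best coloring has on the processed subtrees. This entry always exists, and $g(Z_t)$ is nondecreasing in $t$.

Let $c=4^{-(d-1)}$, and condition on the first $t$ steps. The next child is uniform among the remaining $k-t$. One of the recursive calls extends $Z_t$ using the best coloring's summary for that child. Induction, submodularity and monotonicity give
$$\mathbb E\big[g(Z_{t+1})-g(Z_t)\mid\text{first $t$ steps}\big]\ge c\,\frac{g(O_{>t})-g(Z_t)}{k-t}.$$

Put $G=\mathbb E\,g(Z_k)$. Take expectations and sum over $0\le t<k/2$. Over this range, $\sum_t1/k\ge1/2$ and $\sum_t1/(k-t)\le1$. Hence $G\ge c\,(g(O)/2-G)$, and so $G\ge c\,g(O)/4$. The gain from $v$ itself is obtained in full, which completes the induction.

Call the procedure at the root, with $S=\emptyset$ and the summary given by the numbers of players of each type. It returns a feasible coloring. Averaging also over $W$, a maximum-weight matching for this coloring has expected welfare at least $4^{-D}\,\mathrm{OPT}/2$. The constant $D$ depends only on the graph class. ■
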